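\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\tF}{\widetilde F}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Nested Inexact Halpern Iteration with Optimal\\ Resolvent Complexity, Sample Complexity and Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the sum of a maximally monotone mapping and a co-coercive mapping, the inexact Halpern iteration reduces the residue norm at the rate $O(K^{-1})$ in the number $K$ of resolvent evaluations, provided that the evaluation errors are much smaller than the target accuracy. We give a nested Halpern scheme that improves this rate to $O(K^{-2})$, in both the deterministic and the stochastic setting. With $K$ resolvent evaluations and $T$ sampled forward evaluations, all carrying biased errors of size $\gamma$, its residue norm is
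\[
O\big(LD/K^2+LD/T+\sigma/\sqrt T+\gamma\big).
\]
Here $1/L$ is the co-coerciveness constant, $D$ is the initial distance to a solution and $\sigma^2$ is the variance at that solution. The bound has no logarithmic factor, and the method needs no problem parameter other than $L$. We prove a matching lower bound for each of the four terms, the first two for deterministic methods.
\end{abstract}

\section{Introduction}

Constrained optimization problems, variational inequalities and many equilibrium models lead to the monotone inclusion
\begin{equation}\label{eq:problem}
\text{find } z\in\mathbb Z \text{ with } 0\in A(z):=E(z)+F(z).
\end{equation}
Here $\mathbb Z$ is a Euclidean space, $E$ is maximally monotone, and $F=\EE[F_\xi]$ is an average of $\frac1L$-co-coercive mappings. The quality of a point is measured by the norm of the co-coercive residue mapping
\begin{equation}\label{eq:G}
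G(z):=L\big(z-J_{E/L}(z-F(z)/L)\big),
\end{equation}
where $J$ denotes the resolvent. In a typical application $J_{E/L}$ is the projection onto a complicated convex set. It is then computed by an inner solver, so it is both expensive and inexact.

The Halpern iteration \cite{halpern} gives $\nm{G(z^k)}=O(k^{-1})$ when $G$ is evaluated exactly \cite{lieder}. Its inexact form is
\begin{equation}\label{eq:iHI}
z^{k+1}=\beta_kz^0+(1-\beta_k)z^k-\eta_k\tilde z^k,\qquad \nm{\tilde z^k-G(z^k)}\le\gamma_k. \tag{iHI}
\end{equation}
Improving on Diakonikolas \cite{diak}, Liang, Xu, Toh and Zhu \cite[Theorem 3.1]{liang} proved for every $\frac1L$-co-coercive $G$ that the standard parameters yield
\begin{equation}\label{eq:source}
\nm{G(z^k)}^2\le\frac{\big(7LD+10(\sum_{i<k}(i+1)^2\gamma_i^2)^{1/2}\big)^2}{(k+1)(k+2)},\qquad D:=\nm{z^0-z^*}.
\end{equation}
A related estimate appears in \cite{alacaoglu}. Liang et al.\ also proved a stochastic version, extending \cite{cai}. For a target accuracy $\epsilon$ and $\kappa:=LD/\epsilon$, these results use $O(\kappa)$ resolvents, a tolerance of order $\epsilon/\sqrt\kappa$, and $O(\epsilon^{-3})$ samples.

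Each of these three costs has been studied on its own. Concerning the tolerance, Yang et al.\ \cite{yang} extended the analysis to relaxed and preconditioned schemes. Lee \cite{lee} showed that $k$ steps of the dual Halpern iteration with errors of size $\gamma$ give a residue $O(LD/k+\gamma\log k)$.

Concerning samples, Chen and Luo \cite{chen} reached $\kappa+\sigma^2\epsilon^{-2}$ up to logarithmic factors when $E=0$. Yoon and Loizou \cite{yoon} obtained $O(\kappa+\sigma^2\epsilon^{-2}\log^2\kappa)$ for $E=0$ under co-coerciveness in expectation. For monotone Lipschitz inclusions, Lee and Kim \cite{leekim} gave one method with complexity $O(\epsilon^{-2})$ but a suboptimal deterministic term, and another that is optimal up to logarithmic factors.

Concerning resolvents, a square-root saving is known under strong monotonicity, for Douglas--Rachford splitting \cite{giselsson} and for ProxSkip \cite{proxskip} and its extension to variational inequalities \cite{zhang}. After Tikhonov regularization, these methods use $O(\sqrt\kappa\log\kappa)$ exact proximal steps.

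\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Work & Resolvents & Tolerance & Evaluations of $F_\xi$\\\hline
\cite{cai} & $O(\kappa)$ & $0$ & $O(\epsilon^{-3})$\\\hline
\cite{liang} & $O(\kappa)$ & $\epsilon/\sqrt\kappa$ & $O(\epsilon^{-3})$\\\hline
\cite{lee} & $O(\kappa)$ & $\epsilon/\log\kappa$ & $O(\epsilon^{-3})$\\\hline
\cite{yoon} & only $E=0$ & $0$ & $O(\kappa+\sigma^2\epsilon^{-2}\log^2\kappa)$\\\hline
\cite{proxskip,zhang}, regularized & $O(\sqrt\kappa\log\kappa)$ & $0$ & $O(\kappa\log\kappa)$ if $\sigma=0$\\\hline
this paper & $O(\sqrt\kappa)$ & $\epsilon$ & $O(\kappa+\sigma^2\epsilon^{-2})$\\\hline
\end{tabular}
\caption{Cost of reaching residue $\epsilon$. The tolerance is the order of the systematic error allowed in each evaluation, in addition to unbiased sampling noise.}
\label{tab}
\end{table}

Our goal is to make the three costs optimal at the same time. The main result, Theorem \ref{thm:main}, is that $K$ inexact resolvents and $T$ inexact samples suffice for
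\[
\big(\EE\nm{G(\hat z)}^2\big)^{1/2}\le C\Big(\frac{LD}{K^2}+\frac{LD}{T}+\frac{\sigma}{\sqrt T}+\gamma\Big)
\]
with an absolute constant $C$. For comparison, \eqref{eq:source} gives $O(LD/K+\gamma\sqrt K)$. The number of resolvents thus drops to its square root, the order of the number of forward evaluations does not increase, and the errors do not accumulate; see Table \ref{tab}. Theorem \ref{thm:lower} gives the matching lower bounds.

Several ingredients are borrowed. Halving the resolvent parameter is the recursive regularization of Allen-Zhu \cite{allenzhu} and of \cite{chen}. Our measure of inexactness is modeled on the hybrid proximal extragradient method \cite{solodov}. The inner solver is a Peaceman--Rachford iteration with sliding in the sense of Lan \cite{lan}, and it saves resolvents for the same reason as \cite{giselsson,proxskip}. The estimators are those of SVRG and SARAH \cite{svrg,sarah}. What we add is their arrangement in a weighted tree of Halpern iterations. Along this tree the errors contribute only through variances, which telescope. The tree can be pruned to fit a budget of $O(\sqrt\kappa)$ resolvents, and a single large batch at its root serves all of its nodes.

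Section \ref{sec:notation} fixes the setting. Section \ref{sec:nested} presents the nested scheme, and Section \ref{sec:stoch} the inner solver and the main theorem. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} concludes. The proofs are collected in the appendix.

\section{Notation and Definitions}\label{sec:notation}

The letter $C$ denotes absolute constants whose value may change from line to line. We fix an initial point $z^0$ and a solution $z^*$ of \eqref{eq:problem}, and write $D=\nm{z^0-z^*}$.

\textbf{Resolvent operators.} For a maximally monotone $A$ and $s>0$, the resolvent $J_{sA}=(I+sA)^{-1}$ is everywhere defined and firmly non-expansive \cite{bc}. Hence $I-J_{sA}$ and $2J_{sA}-I$ are non-expansive. The Yosida approximation $A_s:=(I-J_{sA})/s$ is $s$-co-coercive, and $A_s(z)\in A(J_{sA}(z))$.

\textbf{Co-coerciveness.} Define the pseudometric $d(x,y):=(\EE\nm{F_\xi(x)-F_\xi(y)}^2)^{1/2}$.

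\begin{assumption}\label{ass}
The mapping $E$ is maximally monotone, $\EE\nm{F_\xi(z^*)-F(z^*)}^2\le\sigma^2$, and
\[
d(x,y)^2\le L\ip{F(x)-F(y)}{x-y}\quad\text{for all } x,y.
\]
\end{assumption}

This follows from the hypotheses of \cite[Section 4]{liang}, where every $F_\xi$ is $\frac1L$-co-coercive and the variance is bounded everywhere. It implies $\nm{F(x)-F(y)}\le d(x,y)\le L\nm{x-y}$. Thus $F$ is $\frac1L$-co-coercive and $A=E+F$ is maximally monotone. For $a\in A(x)$, $a'\in A(x')$ and any $y$, we have
\begin{align}
d(x,x')^2&\le L\ip{a-a'}{x-x'},\label{eq:dA}\\
\nm{G(y)}&\le\nm a+2L\nm{y-x}.\label{eq:GA}
\end{align}
The first inequality uses the monotonicity of $E$. The second holds because $x=J_{E/L}(x-F(x)/L+a/L)$ and $G$ is $2L$-Lipschitz continuous.

\textbf{Inexact oracles.} A \emph{resolvent call} takes a point $z$ and a step $\alpha\ge1/(4L)$, and returns a point $\widetilde J_\alpha(z)$ with
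\[
\nm{\widetilde J_\alpha(z)-J_{\alpha E}(z)}\le\alpha\gamma.
\]
This is the scaling used in \cite{liang}. The error may depend arbitrarily on the past. An \emph{evaluation} returns $\tF_\xi(x)$, where $\tF_\xi$ is a jointly measurable family of mappings with
\[
\EE\nm{\tF_\xi(x)-F_\xi(x)}^2\le\gamma^2\quad\text{for all }x.
\]
Samples $\xi$ are drawn independently, and one sample may be used at two points. The mean $\tF:=\EE[\tF_\xi]$ need not be monotone or continuous.

In the \emph{deterministic setting}, $\xi$ takes a single value and $\sigma=0$. Adaptively chosen errors in $F$ are then covered as well, by reusing the stored answer when a point is queried again.

\section{A nested inexact Halpern iterative scheme}\label{sec:nested}

An approximation of $J_{sA}(z)$ with large $s$ is close to a point with a small residue, but its own residue may be large. The scheme in this section passes from a large scale $S\ge1/L$ to scales of order $1/L$ while amplifying errors only by a constant. Fix
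\[
m=400,\quad \beta=\frac1{42m^2},\quad M=\frac{40}\beta,\quad q=(1-\beta)^M,\quad h=\frac{2^m}{\beta L},\quad \omega_k=\frac{\beta(1-\beta)^{M-1-k}}{1-q}.
\]
Then $\sum_{k=0}^{M-1}\omega_k=1$ and $q\le e^{-40}\le\beta^2/200$.

The procedure $\mathsf{Nest}(z,s,p,w)$ estimates $A_s(z)$ from a guess $p$. The number $w$ is the weight of the call. The call is \emph{terminal} if
\[
s<h\qquad\text{or}\qquad w<(s/S)^{1/4}.
\]
A terminal call returns an estimate supplied by an external solver. Any other call is \emph{internal}. It sets $p_0=p$ and $s_i=2^{1-i}\beta s$, and performs the following for $k=0,\dots,M-1$:
\begin{equation}\label{eq:nHI}
\left\{\begin{aligned}
&z_{k,1}=z-(1-\beta)sp_k,\qquad u_{k,0}=p_k,\\
&u_{k,i}=\mathsf{Nest}(z_{k,i},s_i,u_{k,i-1},w\omega_k/m),\quad z_{k,i+1}=z_{k,i}-\tfrac12s_iu_{k,i},\quad i=1,\dots,m,\\
&\bar u_k=\tfrac1m\textstyle\sum_{i=1}^m u_{k,i},\qquad p_{k+1}=(1-\beta)p_k+\beta\bar u_k.
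\end{aligned}\right.\tag{nHI}
\end{equation}
It returns $\sum_k\omega_k\bar u_k$. Observe that $z_{k+1,1}=\beta z+(1-\beta)z_{k,1}-(1-\beta)\beta s\,\bar u_k$. The loop over $k$ is therefore \eqref{eq:iHI} for the mapping $A_{\beta s}$, with anchor $z$ and constant parameters.

The calls made by $\mathsf{Nest}(z^0,S,0,1)$ form a finite tree, whose shape and weights depend only on $LS$. A node $v$ has arguments $(z_v,s_v,p_v,w_v)$, output $u_v$ and parent $v^-$. We put
\[
r_v=s_v/S,\qquad x_v=J_{s_vA}(z_v),\qquad a_v=A_{s_v}(z_v).
\]
Let $\mathcal T$ be the set of terminal nodes, so that $\sum_{v\in\mathcal T}w_v=1$. Let $\mathcal L=\{v\in\mathcal T:s_v<h\}$. The next theorem is proved in Appendix \ref{pf:nest}.

\begin{theorem}\label{thm:nest}
Let $A$ be maximally monotone with $0\in A(z^*)$, and let the terminal calls return arbitrary vectors. Set $\Lambda:=D^2/S^2+\sum_{v\in\mathcal T}w_v\nm{u_v-a_v}^2$. Then
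\begin{gather}
\sum_v r_v^{1/4}\le C,\qquad \sum_{v\in\mathcal L}w_v\ge\frac1C,\label{eq:size}\\
\sum_{v\in\mathcal T}w_v\nm{u_v}^2\le C\Lambda.\label{eq:energy}
\end{gather}
Moreover, every node $v$ other than the root satisfies
\begin{equation}\label{eq:jump}
\nm{a_v-a_{v^-}}^2+\nm{x_v-x_{v^-}}^2/s_v^2\le Cr_v^{-1/4}\Lambda.
\end{equation}
\end{theorem}

The first estimate in \eqref{eq:size} will bound the cost. The second one, together with \eqref{eq:energy}, produces a point with a small residue. Estimate \eqref{eq:jump} allows each node to reuse the work of its parent.

\section{A stochastic Halpern iteration with few resolvent calls}\label{sec:stoch}

We now describe a solver $\mathsf{Slide}(z,s,y,f,\theta)$ for $J_{sA}(z)$, where $Ls\ge1$ and $\theta\in(0,1]$. It receives a reference point $y$ and an estimate $f$ of $\tF(y)$. Set
\[
n=\lceil\sqrt{Ls}\,\rceil+1,\qquad t=\frac1{8L},\qquad\alpha=nt,\qquad\ell=\lceil\theta^{-1/2}\rceil.
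\]
Let $\Delta_b(x)$ denote the average of $\tF_\xi(x)-\tF_\xi(y)$ over $\lceil b\rceil$ fresh samples. Starting from $x^0=y$ and $\zeta=y+\alpha(f+(y-z)/s)$, the solver performs $n(\ell+1)$ rounds of the form
\begin{equation}\label{eq:sHI}
\left\{\begin{aligned}
&g^j=f+\Delta_{1/\theta}(x^j)+\frac{x^j-z}s,\quad x^{j+1}=\frac{\zeta}{n+1}+\frac n{n+1}(x^j-tg^j),\quad j=0,\dots,n-1,\\
&\bar x=\tfrac1n\textstyle\sum_{j=1}^nx^j,\qquad \zeta\leftarrow2\widetilde J_\alpha(2\bar x-\zeta)-(2\bar x-\zeta),\qquad x^0\leftarrow x^n.
\end{aligned}\right.\tag{sHI}
\end{equation}
A round consists of $n$ Halpern steps anchored at $\zeta$, followed by one resolvent call that moves the anchor. At the end, the solver draws $y^+$ uniformly from the $n^2$ points $x^0,\dots,x^{n-1}$ of the last $n$ rounds. It returns $y^+$ and $f^+=f+\Delta_{Ls/\theta}(y^+)$.

We measure its progress by
\[
\RR_{z,s}(y):=\frac{\nm{y-J_{sA}(z)}^2}{s^2}+\frac{d(y,J_{sA}(z))^2}{Ls}.
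\]

\begin{lemma}\label{lem:slide}
Suppose that Assumption \ref{ass} holds. Write $\RR=\RR_{z,s}$ and $B=\nm{f-\tF(y)}^2$. The solver makes at most $C\sqrt{Ls/\theta}$ resolvent calls and $CLs\,\theta^{-3/2}$ evaluations, and
\begin{align}
\EE\,\RR(y^+)&\le C\big(\theta\RR(y)+B+\gamma^2\big),\label{eq:slide1}\\
\EE\nm{f^+-\tF(y^+)}^2&\le B+3\theta\big(\EE\,\RR(y^+)+\RR(y)+4\gamma^2\big).\label{eq:slide2}
\end{align}
In the deterministic setting, $y^+$ can be chosen without randomization.
\end{lemma}

The proof is in Appendix \ref{pf:slide}. The complete method has two parameters, an integer $\bar\jmath\ge0$ and a number $N\ge4^{\bar\jmath}$. It uses $S=4^{\bar\jmath}/L$ and a small absolute constant $\theta_0$.

\begin{enumerate}
\item Set $y=z^0$. For $j=0,\dots,\bar\jmath$, let $f$ be the average of $\tF_\xi(y)$ over $\lceil4^{j-\bar\jmath}N/\theta_0\rceil$ fresh samples, and then replace $(y,f)$ by $\mathsf{Slide}(z^0,4^j/L,y,f,\theta_0)$. The last pair is the pair $(y_v,f_v)$ of the root.
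\item Run $\mathsf{Nest}(z^0,S,0,1)$. On entering a node $v$ other than the root, compute
\[
(y_v,f_v)=\mathsf{Slide}(z_v,s_v,y_{v^-},f_{v^-},\theta_v),\qquad\theta_v:=\theta_0r_v^{1/2}.
\]
A terminal node returns $u_v=(z_v-y_v)/s_v$.
\item Output $\hat z=y_v$, where $v\in\mathcal L$ is drawn with probability proportional to $w_v$. In the deterministic setting, take instead the node $v\in\mathcal L$ with the smallest $\nm{u_v}$.
\end{enumerate}
The choice of $h$ ensures that $Ls_v\ge1$ at every node.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, and let $K,T\ge1$ be integers. There is a method, depending only on $z^0,L,K,T$, that makes at most $K$ resolvent calls and $T$ evaluations and returns $\hat z$ with
\begin{equation}\label{eq:main}
\big(\EE\nm{G(\hat z)}^2\big)^{1/2}\le C\Big(\frac{LD}{K^2}+\frac{LD}T+\frac\sigma{\sqrt T}+\gamma\Big).
\end{equation}
In the deterministic setting, the method is deterministic.
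\end{theorem}

See Appendix \ref{pf:main} for the proof. Solving \eqref{eq:main} for the budgets gives the last row of Table \ref{tab}.

\begin{corollary}
Let $0<\epsilon\le LD$ and $\gamma\le\epsilon/C$. Under Assumption \ref{ass}, a point with $\EE\nm{G(\hat z)}^2\le\epsilon^2$ is found with $O(\sqrt{LD/\epsilon})$ resolvent calls and $O(LD/\epsilon+\sigma^2/\epsilon^2)$ evaluations.
\end{corollary}

Like \eqref{eq:source}, the result can be stated for decreasing tolerances and without a prescribed horizon. The following form is proved in Appendix \ref{pf:any}.

\begin{corollary}\label{cor:any}
Suppose that Assumption \ref{ass} holds in the deterministic setting, and let $\gamma_0\ge\gamma_1\ge\cdots$. Assume that, for each $k$, all oracle calls after the first $k$ resolvent calls have tolerance at most $\gamma_k$. Then a restarted version of the method provides, for every $k\ge1$, after $k$ resolvent calls and $O(k^2)$ evaluations, a point $\hat z^k$ with
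\[
\nm{G(\hat z^k)}\le C\big(LD/k^2+\gamma_{\lfloor k/4\rfloor}\big).
\]
\end{corollary}

\begin{remark}
An arbitrary $\frac1L$-co-coercive mapping $G$, as in \eqref{eq:source}, is the special case $E=0$, $F=G$. Resolvent calls are then free, and the first term of \eqref{eq:main} disappears. For general $E$, the method calls $J_{\alpha E}$ with several steps $\alpha$, whereas \cite{liang} uses a single step. This makes no difference for projections, which do not depend on $\alpha$.
\end{remark}

\section{Lower complexity bounds}\label{sec:lower}

Since $\nm{G(z^0)}\le2LD$, a lower bound can be of order at most $LD$. Subject to this cap, every term of \eqref{eq:main} is needed.

\begin{theorem}\label{thm:lower}
Let $L,D>0$ and $\sigma,\gamma\ge0$. Consider a method that makes at most $K$ resolvent calls and $T$ evaluations, and let $\dim\mathbb Z\ge3K+2T+5$. Each statement below holds for some instance that satisfies Assumption \ref{ass} with $\nm{z^0-z^*}\le D$.
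\begin{enumerate}
\item[(a)] If the method is deterministic, then $\nm{G(\hat z)}\ge LD/(6(K+2)^2)$. Here the oracles are exact and deterministic, and $J_{\alpha E}$ is a projection.
\item[(b)] If the method is deterministic, then $\nm{G(\hat z)}\ge LD/(T+1)$. Here the oracles are exact and deterministic.
\item[(c)] $\EE\nm{G(\hat z)}\ge\frac12\min\{LD,\sigma/(2\sqrt T)\}$.
\item[(d)] $\EE\nm{G(\hat z)}\ge\min\{LD,\gamma\}$.
\end{enumerate}
\end{theorem}

Part (a) says that no number of forward evaluations can compensate for missing projections. It adapts the alternating chain of Arjevani and Shamir \cite{arjevani} and the resisting oracle of Nemirovsky \cite{nemirovsky}. Part (b) is due to Park and Ryu \cite{park}, and (c) and (d) are standard two-point arguments. Appendix \ref{pf:lower} proves all four.

\section{Conclusions}\label{sec:concl}

Nested Halpern iterations attain the best possible orders of resolvent count, sample count and tolerance simultaneously. This is a statement about oracle complexity: the constants obtained here are far too large for practical use. The output is a selected point, whereas \eqref{eq:source} concerns the last iterate of a single loop. We have not shown that the first two lower bounds extend to randomized methods. Finally, co-coerciveness is used in an essential way. The operator of a convex-concave min-max problem need not have this property, so Assumption \ref{ass} has to be checked before the result is applied to such a problem.

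\appendix

\section{Technical lemmas and proofs}

For $z\in\mathbb Z$ and $s>0$, let $\mathcal A(z,s):=\{(c,b):b\in A(z-sc)\}$. For every $e$, this set contains a pair with $c=b+e$, namely the one with $z-sc=J_{sA}(z-se)$. We define the \emph{defect} of a pair $(u,e)$ at $(z,s)$ by
\[
\Phi(z,s;u,e):=\sup_{(c,b)\in\mathcal A(z,s)}\big\{\nm{u-c}^2-\nm{b+e-c}^2\big\}\ge0.
\]
It measures how far $u$ is from the Yosida approximation of the shifted mapping $A+e$. By definition,
\begin{equation}\label{eq:root}
\nm{u-c}\le\nm{b+e-c}+\sqrt{\Phi(z,s;u,e)}\quad\text{for all }(c,b)\in\mathcal A(z,s).
\end{equation}
We repeatedly use the identity
\begin{equation}\label{eq:id}
\nm{(1-\rho)x+\rho y}^2=(1-\rho)\nm x^2+\rho\nm y^2-\rho(1-\rho)\nm{x-y}^2.
\end{equation}

\begin{lemma}\label{lem:basic}
(i) If $e=u-A_s(z)$, then $\Phi(z,s;u,e)\le\nm e^2$.

(ii) Let $0<\rho\le1$ and $\Phi'=\Phi(z-(1-\rho)sp,\rho s;u,e)$. For all $(c,b)\in\mathcal A(z,s)$,
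\[
\nm{u-c}^2+(1-\rho)\nm{p-b-e}^2\le\nm{b+e-c}^2+(1-\rho)\nm{u-p}^2+\rho\Phi'.
\]
\end{lemma}

\begin{proof}
(i) Put $a=A_s(z)$. Then $(a,a)\in\mathcal A(z,s)$, so monotonicity gives $\ip{a-c}{a-b}\le0$. Since $b+e-c=(u-c)-(a-b)$,
\[
\nm{u-c}^2-\nm{b+e-c}^2=2\ip{u-c}{a-b}-\nm{a-b}^2\le2\ip e{a-b}-\nm{a-b}^2\le\nm e^2.
\]
(ii) Define $c'$ by $c=(1-\rho)p+\rho c'$. Then $(c',b)\in\mathcal A(z-(1-\rho)sp,\rho s)$. The definition of $\Phi'$, multiplied by $\rho^2$, gives
\[
\nm{(1-\rho)p+\rho u-c}^2\le\nm{(1-\rho)p+\rho(b+e)-c}^2+\rho^2\Phi'.
\]
Expand both sides by \eqref{eq:id}, cancel $(1-\rho)\nm{p-c}^2$, and divide by $\rho$.
\end{proof}

The next lemma treats the loop over $i$ in \eqref{eq:nHI}. This loop shrinks the scale exponentially in $m$, but enlarges the defect only polynomially in $m$.

\begin{lemma}\label{lem:chain}
Let $s_{i+1}=s_i/2$ and $z_{i+1}=z_i-s_iu_i/2$, and let $\Phi_i=\Phi(z_i,s_i;u_i,e_i)$ for $i=1,\dots,m$. Let $\bar u$ and $\bar e$ be the averages of the $u_i$ and of the $e_i$. Put
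\[
W=\frac1m\sum_i\big(\Phi_i+\nm{e_i-\bar e}^2\big),\qquad \delta=\max_{i,j}\nm{u_i-u_j}.
\]
Then $\delta^2\le20m^2W$ and $\Phi(z_1,s_1;\bar u,\bar e)\le21m^2W$.
\end{lemma}

\begin{proof}
Fix $i<m$ and take $(c,b)\in\mathcal A(z_i,s_i)$ with $c=b+e_i$. Then $\nm{u_i-c}\le\sqrt{\Phi_i}$. With $c'=2c-u_i$, we have $(c',b)\in\mathcal A(z_{i+1},s_{i+1})$. Hence \eqref{eq:root} gives
\[
\nm{u_{i+1}-c'}\le\nm{u_i-c}+\nm{e_{i+1}-e_i}+\sqrt{\Phi_{i+1}}.
\]
Since $\nm{c'-u_i}=2\nm{c-u_i}$, it follows that
\[
\nm{u_{i+1}-u_i}\le3\sqrt{\Phi_i}+\sqrt{\Phi_{i+1}}+\nm{e_{i+1}-e_i}.
\]
Summing over $i$ and using the Cauchy--Schwarz inequality,
\[
\delta\le\sum_i\big(4\sqrt{\Phi_i}+2\nm{e_i-\bar e}\big)\le m\sqrt{20W}.
\]
Next, $z_i=z_1-(s_1-s_i)p$ for some $p$ in the convex hull of $u_1,\dots,u_m$. Lemma \ref{lem:basic}(ii) with $\rho=s_i/s_1$ shows that
\[
\nm{u_i-c}^2\le\nm{b+e_i-c}^2+\delta^2+\Phi_i\quad\text{for all }(c,b)\in\mathcal A(z_1,s_1).
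\]
Averaging over $i$ yields $\nm{\bar u-c}^2\le\nm{b+\bar e-c}^2+\delta^2+W$.
\end{proof}

We now attach an error to each node. For an internal node $v$, let $\mathbf E_v$ denote the average over its children $v'$ with the weights $w_{v'}/w_v$, so that $u_v=\mathbf E_vu_{v'}$. Set $e_v=u_v-a_v$ if $v$ is terminal, and $e_v=\mathbf E_ve_{v'}$ if $v$ is internal. Define $\Phi_v=\Phi(z_v,s_v;u_v,e_v)$, $I_v=\nm{u_v-p_v}^2$ and
\[
Q_v=\begin{cases}\nm{e_v}^2,&v\text{ terminal},\\ \mathbf E_v\nm{e_{v'}-e_v}^2+qI_v+\frac12\mathbf E_v\Phi_{v'},&v\text{ internal}.\end{cases}
\]
At an internal node, the errors enter $Q_v$ explicitly only through their variance.

\begin{lemma}\label{lem:node}
Every node satisfies $\Phi_v\le Q_v<\infty$. Every internal node also satisfies
\[
\mathbf E_vI_{v'}\le50Q_v/\beta^2,\qquad\mathbf E_v\nm{u_{v'}-u_v}^2\le50Q_v/\beta^2.
\]
\end{lemma}

\begin{proof}
Terminal nodes are covered by Lemma \ref{lem:basic}(i). Let $v$ be internal, assume inductively that its children have finite defects, and drop the subscript $v$.

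Let $\bar e_k,W_k,\delta_k$ be the quantities of Lemma \ref{lem:chain} for the $k$-th loop, and let $\bar\Phi_k=\Phi(z_{k,1},\beta s;\bar u_k,\bar e_k)$. Put $V=\sum_k\omega_k\nm{\bar e_k-e}^2$. The variance decomposition gives
\[
V+\sum_k\omega_kW_k=\mathbf E_v\nm{e_{v'}-e}^2+\mathbf E_v\Phi_{v'}.
\]
By Lemma \ref{lem:chain}, both $\beta\bar\Phi_k$ and $\beta\delta_k^2$ are at most $W_k/2$. Therefore
\begin{equation}\label{eq:Q}
V+qI+\beta\sum_k\omega_k\bar\Phi_k\le Q,\qquad\sum_k\omega_k\delta_k^2\le Q/\beta.
\end{equation}

Fix $(c,b)\in\mathcal A(z,s)$. Lemma \ref{lem:basic}(ii) with $\rho=\beta$, combined with \eqref{eq:id}, gives
\begin{equation}\label{eq:step}
\nm{p_{k+1}-c}^2+\beta(1-\beta)\nm{p_k-b-\bar e_k}^2\le(1-\beta)\nm{p_k-c}^2+\beta\nm{b+\bar e_k-c}^2+\beta^2\bar\Phi_k.
\end{equation}
Multiply by $\omega_k/\beta$ and sum over $k$. Since $p_M=qp_0+(1-q)u$, the telescoping terms equal
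\[
\frac{\nm{p_M-c}^2-q\nm{p_0-c}^2}{1-q}=\nm{u-c}^2-qI.
\]
With \eqref{eq:Q}, we obtain
\[
\nm{u-c}^2+(1-\beta)\sum_k\omega_k\nm{p_k-b-\bar e_k}^2\le\nm{b+e-c}^2+Q.
\]
This proves $\Phi\le Q$.

Now choose the pair with $c=b+e$. The last display gives $\sum_k\omega_k\nm{p_k-c}^2\le4Q+2V\le6Q$. Then \eqref{eq:step} and \eqref{eq:Q} give $\sum_k\omega_k\nm{p_{k+1}-c}^2\le6Q$. Since $\beta(\bar u_k-p_k)=p_{k+1}-p_k$, we conclude that
\[
\sum_k\omega_k\nm{\bar u_k-p_k}^2\le24Q/\beta^2.
\]
Each child in the $k$-th loop has $I_{v'}\le2\nm{\bar u_k-p_k}^2+2\delta_k^2$, so $\mathbf E_vI_{v'}\le48Q/\beta^2+2Q/\beta$. Finally,
\[
\mathbf E_v\nm{u_{v'}-u}^2\le\sum_k\omega_k\big(\nm{\bar u_k-c}^2+\delta_k^2\big)\le48Q/\beta^2+12Q+Q/\beta.
\]
Both bounds are at most $50Q/\beta^2$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:nest}}\label{pf:nest}

\emph{Size of the tree.} Relative to its parent, the child $(k,i)$ has weight $\pi_{k,i}=\omega_k/m$ and scale $\rho_i=2^{1-i}\beta$. Let
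\[
\chi(\lambda)=\sum_{k,i}\pi_{k,i}^{1-\lambda}\rho_i^{\lambda/4}.
\]
Then $\chi(0)=1$ and
\[
\chi'(0)=\sum_{k,i}\pi_{k,i}\ln\frac1{\pi_{k,i}}+\frac14\sum_{k,i}\pi_{k,i}\ln\rho_i\le\ln(Mm)-\frac{m-1}8\ln2<26-34<0.
\]
Fix an absolute constant $\lambda\in(0,1)$ with $\chi:=\chi(\lambda)<1$, and put $\mu_v=w_v^{1-\lambda}r_v^{\lambda/4}$. The values of $\mu$ at the children of an internal node $v$ sum to $\chi\mu_v$. Hence $\sum_v\mu_v\le1/(1-\chi)$. If the root is internal, we also get $\sum_{v\in\mathcal T}\mu_v\le\chi$.

An internal node has $w_v\ge r_v^{1/4}$, and the $\pi_{k,i}$ are positive absolute constants. Thus every node satisfies
\begin{equation}\label{eq:w}
w_v\ge r_v^{1/4}/C.
\end{equation}
This implies $r_v^{1/4}\le C\mu_v$, which proves the first part of \eqref{eq:size}.

A node in $\mathcal T\setminus\mathcal L$ has $w_v<r_v^{1/4}$, and so $w_v\le\mu_v$. If the root is internal, it follows that $\sum_{v\in\mathcal L}w_v\ge1-\chi$. If the root is terminal, it belongs to $\mathcal L$. This proves the second part of \eqref{eq:size}.

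\emph{Summation over the tree.} Denote the root by $o$, and put
\[
\Gamma^2=\sum_{v\in\mathcal T}w_v\nm{e_v}^2,\qquad\Sigma=\sum_vw_vQ_v.
\]
The variances telescope:
\begin{equation}\label{eq:tele}
\sum_{v\notin\mathcal T}w_v\mathbf E_v\nm{e_{v'}-e_v}^2=\Gamma^2-\nm{e_o}^2.
\end{equation}
Since $p_o=0$, Lemma \ref{lem:node} gives $\sum_vw_vI_v\le\nm{u_o}^2+50\Sigma/\beta^2$. Using $\Phi_v\le Q_v$ and $50q/\beta^2\le1/4$, we find
\[
\Sigma\le2\Gamma^2+q\nm{u_o}^2+\tfrac14\Sigma+\tfrac12\Sigma,\qquad\text{so}\qquad\Sigma\le8\Gamma^2+4q\nm{u_o}^2.
\]
Apply \eqref{eq:root} at the root with the pair $((z^0-z^*)/S,0)$. This gives
\[
\nm{u_o}\le2D/S+\Gamma+\sqrt\Sigma\le2D/S+4\Gamma+\tfrac12\nm{u_o}.
\]
Consequently $\nm{u_o}^2$, $\Sigma$ and $\sum_vw_vI_v$ are all at most $C\Lambda$. The analogue of \eqref{eq:tele} for the outputs, together with Lemma \ref{lem:node}, gives
\[
\sum_{v\in\mathcal T}w_v\nm{u_v}^2\le\nm{u_o}^2+50\Sigma/\beta^2\le C\Lambda.
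\]
This is \eqref{eq:energy}.

\emph{Adjacent nodes.} The vectors $u_v$ and $e_v$ are weighted averages over the terminal descendants of $v$. By Jensen's inequality and the bounds above, each of $\nm{u_v}^2$, $\nm{e_v}^2$, $\Phi_v$ and $I_v$ is at most $C\Lambda/w_v$. The same then holds for $\nm{p_v}^2$. It also holds for $\nm{a_v}^2$, by \eqref{eq:root} with the pair $(a_v,a_v)$.

By \eqref{eq:nHI}, $\nm{z_v-z_{v^-}}/s_{v^-}$ is at most the largest norm among $p_{v^-}$ and the outputs of the children of $v^-$. The weights of a node and its children agree up to absolute factors, and so do their scales. Now \eqref{eq:jump} follows from $x_v=z_v-s_va_v$ and \eqref{eq:w}. \qed

\subsection{Proof of Lemma \ref{lem:slide}}\label{pf:slide}

We have $n\ge2$ and $Ls\le n^2\le9Ls$. This gives the stated costs, and also
\[
\frac1{8n}\le\frac\alpha s\le\frac9{8n},\qquad\alpha^2\le\frac sL.
\]
Let $x^\circ=J_{sA}(z)$, $g^\circ=F(x^\circ)+(x^\circ-z)/s$ and $\zeta^\circ=x^\circ+\alpha g^\circ$. Because $-g^\circ\in E(x^\circ)$, the reflection $2J_{\alpha E}-I$ maps $2x^\circ-\zeta^\circ$ to $\zeta^\circ$. Set $\nu=\theta\RR(y)+B+\gamma^2$.

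\emph{One round.} Write $X_j=x^j-x^\circ$, $\bar X=\bar x-x^\circ$, $H_j=g^j-g^\circ$ and $Z=\zeta-\zeta^\circ$. The Halpern step in \eqref{eq:sHI} becomes
\begin{equation}\label{eq:X}
X_{j+1}-X_j=-tH_j+\tfrac1n(Z-X_{j+1}).
\end{equation}
Given the past, the mean of $H_j$ lies within $\gamma+\sqrt B$ of $F(x^j)-F(x^\circ)+X_j/s$. Its variance is at most $\theta\,(d(x^j,x^\circ)+d(y,x^\circ)+2\gamma)^2$. Assumption \ref{ass}, Young's inequality and $Ls\ge1$ therefore give
\begin{equation}\label{eq:H}
\EE\ip{H_j}{X_j}\ge\tfrac s2\,\EE\,\RR(x^j)-Cs\nu,\qquad\EE\nm{H_j}^2\le6Ls\,\EE\,\RR(x^j)+CLs\nu.
\end{equation}
Take the inner product of \eqref{eq:X} with $2X_{j+1}$, and use
\[
-2t\ip{H_j}{X_{j+1}-X_j}-\nm{X_{j+1}-X_j}^2\le t^2\nm{H_j}^2.
\]
The result is
\[
\nm{X_{j+1}}^2-\nm{X_j}^2\le-2t\ip{H_j}{X_j}+t^2\nm{H_j}^2+\tfrac2n\ip{Z-X_{j+1}}{X_{j+1}}.
\]
By concavity, the last terms sum over $j$ to at most
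\[
2\ip{Z-\bar X}{\bar X}=\tfrac12\nm Z^2-\tfrac12\nm{2\bar X-Z}^2.
\]
Define
\[
\Psi=\frac{\EE[\nm{X_0}^2+\frac12\nm Z^2]}{s^2},\qquad
\Psi'=\frac{\EE[\nm{X_n}^2+\frac12\nm{2\bar X-Z}^2]}{s^2},\qquad
\bar\RR=\frac1n\sum_{j=0}^{n-1}\EE\,\RR(x^j).
\]
Since $1-6tL=\frac14$, summing over $j$ and using \eqref{eq:H} yields
\begin{equation}\label{eq:diss}
\Psi'\le\Psi-\frac{\bar\RR}{32n}+\frac{C\nu}n.
\end{equation}

\emph{The decrease controls the potential.} Summing \eqref{eq:X} gives, for $0\le j\le n-1$,
\[
X_0+\frac jnZ=X_j+t\sum_{i<j}H_i+\frac1n\sum_{i=1}^jX_i.
\]
Average the expected squared norms of both sides over $j$. By \eqref{eq:H} and $\alpha^2\le s/L$, the right side contributes at most $Cs^2(\bar\RR+\nu)$. The left side contributes exactly
\[
\EE\Big\lVert X_0+\frac{n-1}{2n}Z\Big\rVert^2+\frac{n^2-1}{12n^2}\,\EE\nm Z^2,
\]
which is at least $s^2\Psi/C$ because $n\ge2$. Thus $\Psi\le C(\bar\RR+\nu)$. Inserting this into half of the negative term in \eqref{eq:diss}, we find an absolute constant $c_0\in(0,1)$ with
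\[
\Psi'\le\Big(1-\frac{2c_0}n\Big)\Psi-\frac{\bar\RR}{64n}+\frac{C\nu}n.
\]

\emph{The resolvent call.} The reflection is non-expansive, so the new anchor lies within $\nm{2\bar X-Z}+2\alpha\gamma$ of $\zeta^\circ$. The potential $\Psi^+$ of the next round therefore satisfies
\begin{equation}\label{eq:contract}
\Psi^+\le\Big(1+\frac{c_0}n\Big)\Psi'+\Big(1+\frac n{c_0}\Big)\frac{2\alpha^2\gamma^2}{s^2}\le\Big(1-\frac{c_0}n\Big)\Psi-\frac{\bar\RR}{64n}+\frac{C\nu}n.
\end{equation}

\emph{The output.} Initially $Z=(1+\alpha/s)(y-x^\circ)+\alpha(f-F(x^\circ))$, so $\Psi\le C(\RR(y)+\nu)$. Since $e^{-c_0\ell}\le C\theta$, after $n\ell$ rounds we have $\Psi\le C\nu$. Summing \eqref{eq:contract} over the last $n$ rounds shows that the average of $\bar\RR$ over these rounds is at most $C\nu$. This is \eqref{eq:slide1}.

Given $y^+$, the vector $f^+-\tF(y^+)$ has mean $f-\tF(y)$. Its variance is at most
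\[
\frac\theta{Ls}\big(d(y^+,x^\circ)+d(y,x^\circ)+2\gamma\big)^2.
\]
This gives \eqref{eq:slide2}.

\emph{The deterministic setting.} Put $\varphi(x)=(x/s,\tF(x)/\sqrt{Ls})$ and $\varphi^\circ=(x^\circ/s,F(x^\circ)/\sqrt{Ls})$. Then $\nm{\varphi(x)-\varphi^\circ}$ differs from $\sqrt{\RR(x)}$ by at most $\gamma$. Let $\bar\varphi$ be the average of $\varphi$ over the $n^2$ candidates, and let $y^+$ be the candidate that minimizes the computable quantity $\nm{\varphi(x)-\bar\varphi}$. The sum $\nm{\varphi(y^+)-\bar\varphi}^2+\nm{\bar\varphi-\varphi^\circ}^2$ is at most the average of $\nm{\varphi(x)-\varphi^\circ}^2$ over the candidates, and this average is at most $C\nu$. Hence \eqref{eq:slide1} holds for this choice as well. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Set $\varepsilon^2=D^2/S^2+\sigma^2/N+\gamma^2$. Until $\theta_0$ is fixed, the constants $C$ do not depend on it. All second moments below are finite, because there are finitely many steps and the oracle answers grow at most linearly in mean square.

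\emph{The root.} Consider stage $j$ of Step 1. Write $S_j=4^j/L$, $\RR_j=\RR_{z^0,S_j}$ and $x_j^\circ=J_{S_jA}(z^0)$. Let $y$ be the point with which the stage starts, and put $U_j=\EE\,\RR_j(y)$.

We have $\nm{x_j^\circ-z^*}\le D$ and $\nm{A_{S_j}(z^0)}\le D/S_j$. So \eqref{eq:dA} gives $d(x_j^\circ,z^*)^2\le LD^2/S_j$. In particular,
\[
U_0\le CD^2/S_0^2,\qquad\RR_{j+1}(x_j^\circ)\le CD^2/S_j^2.
\]
The variance of $\tF_\xi(y)$ is at most $(\sigma+\gamma+d(y,z^*))^2$. The batch size is at least $4^{j-\bar\jmath}N$ and at least $LS_j/\theta_0$. The fresh estimate $f$ therefore satisfies
\[
\EE\nm{f-\tF(y)}^2\le C\theta_0U_j+C\,16^{\bar\jmath-j}\varepsilon^2.
\]
By \eqref{eq:slide1}, $\EE\,\RR_j(y^+)$ obeys a bound of the same form. Since $\RR_{j+1}(y^+)\le2\RR_j(y^+)+2\RR_{j+1}(x_j^\circ)$, we get
\[
U_{j+1}\le C\theta_0U_j+C\,16^{\bar\jmath-j}\varepsilon^2.
\]
If $C\theta_0\le1/32$, induction gives $U_j\le C\,16^{\bar\jmath-j}\varepsilon^2$. Lemma \ref{lem:slide} at the last stage then yields
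\begin{equation}\label{eq:rootbound}
\EE\,\RR_{z^0,S}(y_o)+\EE\nm{f_o-\tF(y_o)}^2\le C\varepsilon^2.
\end{equation}

\emph{The other nodes.} Write $\RR_v=\RR_{z_v,s_v}$, and set
\[
X=\max_v\EE\,\RR_v(y_v),\qquad B_v=\EE\nm{f_v-\tF(y_v)}^2.
\]
At a terminal node, $\nm{u_v-a_v}^2=\nm{y_v-x_v}^2/s_v^2\le\RR_v(y_v)$. Hence $\EE\Lambda\le\varepsilon^2+X$.

Theorem \ref{thm:nest} holds for every realization. By \eqref{eq:dA} and \eqref{eq:jump}, $\RR_v(x_{v^-})\le Cr_v^{-1/4}\Lambda$. Since $s_{v^-}/s_v\le C$, we also have
\[
\RR_v(y_{v^-})\le C\RR_{v^-}(y_{v^-})+2\RR_v(x_{v^-}).
\]
With $\theta_v=\theta_0r_v^{1/2}$, this gives
\begin{equation}\label{eq:warm}
\theta_v\,\EE\,\RR_v(y_{v^-})\le C\theta_0r_v^{1/4}(X+\varepsilon^2).
\end{equation}
The arguments of $\mathsf{Slide}$ are determined when $v$ is entered, so Lemma \ref{lem:slide} applies conditionally on the past. From \eqref{eq:slide2} and \eqref{eq:warm},
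\[
B_v\le B_{v^-}+C\theta_0r_v^{1/4}(X+\varepsilon^2).
\]
Sum this along the path from the root and use \eqref{eq:size} and \eqref{eq:rootbound}. We obtain $B_v\le C\varepsilon^2+C\theta_0X$ for every $v$. Then \eqref{eq:slide1}, \eqref{eq:warm} and \eqref{eq:rootbound} give $X\le C\varepsilon^2+C\theta_0X$. We now fix $\theta_0$ small enough, and conclude that
\[
X\le C\varepsilon^2,\qquad\EE\Lambda\le C\varepsilon^2.
\]

\emph{The residue.} For $v\in\mathcal L$ we have $Ls_v\le C$ and $a_v\in A(x_v)$. By \eqref{eq:GA},
\[
\nm{G(y_v)}\le\nm{u_v}+C\nm{u_v-a_v}.
\]
For the random output, \eqref{eq:size} and \eqref{eq:energy} give $\EE\nm{G(\hat z)}^2\le C\,\EE\Lambda\le C\varepsilon^2$. In the deterministic setting, $\min_{v\in\mathcal L}\nm{u_v}^2\le C\Lambda$, and $\nm{u_v-a_v}^2\le X$ for every $v\in\mathcal L$. So the same bound holds.

\emph{The cost.} Step 1 makes at most $C2^{\bar\jmath}$ resolvent calls and $CN$ evaluations, by summing geometric series. By Lemma \ref{lem:slide}, a node $v$ makes at most $C2^{\bar\jmath}r_v^{1/4}$ resolvent calls and $C4^{\bar\jmath}r_v^{1/4}$ evaluations. By \eqref{eq:size}, the totals are at most $C_02^{\bar\jmath}$ and $C_0N$ for an absolute constant $C_0$.

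If $\min\{K,T\}<C_0$, return $z^0$; then \eqref{eq:main} follows from $\nm{G(z^0)}\le2LD$. Otherwise take $N=T/C_0$ and the largest $\bar\jmath$ with $2^{\bar\jmath}\le K/C_0$ and $4^{\bar\jmath}\le N$. Then $D/S\le CLD(K^{-2}+T^{-1})$, which proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:any}}\label{pf:any}

For $j=0,1,\dots$, run the method from $z^0$ with $K=2^j$ and $T=4^j$. Pad each run so that it makes exactly $2^j$ resolvent calls. Run $j$ then has tolerance at most $\gamma_{2^j-1}$. For $2^{j+1}-1\le k\le2^{j+2}-2$, let $\hat z^k$ be the output of run $j$. Since $2^j>k/4$ and $2^j-1\ge\lfloor k/4\rfloor$, the claim follows from Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We may assume $z^0=0$. Let $V_j\subset\mathbb R^n$ be the span of the first $j$ coordinate vectors.

(a) Let $l=K+2$, $n=2l$ and $\tau=D/\sqrt n$. With the convention $x_0:=\tau$, define
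\[
\phi(x)=\frac L4\sum_{j=1}^l(x_{2j-1}-x_{2j-2})^2,\qquad\mathcal C=\{x\in\mathbb R^n:x_{2j-1}=x_{2j},\ j=1,\dots,l\}.
\]
Let $F=\nabla\phi$, let $E$ be the normal cone of $\mathcal C$, and let $P$ be the projection onto $\mathcal C$. The Hessian of $\phi$ lies between $0$ and $LI$, so $F$ is $\frac1L$-co-coercive. The point $\tau(1,\dots,1)$ is a solution of norm $D$. Moreover,
\[
F(V_{2j+1})\subset V_{2j+1},\qquad P(V_{2j+1})\subset V_{2j+2}.
\]
The decomposition $G(x)=L(x-Px)+PF(x)$ is orthogonal. Hence
\[
\nm{PF(Px)}\le\nm{PF(x)}+L\nm{x-Px}\le\sqrt2\,\nm{G(x)}.
\]
Let $v=(1,1,2,2,\dots,l,l)\in\mathcal C$, so that $\nm v^2\le2l^3$. For $x\in V_{2K+1}$, the last two coordinates of $Px$ vanish, and a telescoping sum gives $\ip{F(Px)}v=-L\tau/2$. Therefore
\begin{equation}\label{eq:hard}
\nm{G(x)}\ge\frac{L\tau}{2\sqrt2\,\nm v}\ge\frac{LD}{6l^2}\quad\text{for all }x\in V_{2K+1}.
\end{equation}

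For a matrix $U:\mathbb R^n\to\mathbb Z$ with orthonormal columns, consider the mapping $z\mapsto UF(U^\top z)$ and the set $\{z:U^\top z\in\mathcal C\}$. The projection onto this set is $z+U(P-I)U^\top z$, and the residue mapping is $UG(U^\top z)$.

We choose the columns of $U$ while the method runs. One column is fixed at the start. Two more are fixed at each projection query, and the remaining ones after the output is announced. Each new column is taken orthogonal to the earlier columns and to all points submitted so far, including the current one. The dimension is large enough for this.

After $j$ projections, the next submitted point $z$ has $U^\top z\in V_{2j+1}$ for the final matrix $U$. Thus each answer depends only on columns that are fixed when it is given. The output satisfies $U^\top\hat z\in V_{2K+1}$, and \eqref{eq:hard} applies.

(b) Let $n=T+1$, $\tau=LD/\sqrt n$ and $E=0$. Define
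\[
F(x)=\tfrac L2(x_1+x_n,\,x_2-x_1,\dots,x_n-x_{n-1})-(\tau,0,\dots,0).
\]
The mapping $I-\frac2LF$ is an isometry, so $F$ is $\frac1L$-co-coercive. Its zero $\frac\tau L(1,\dots,1)$ has norm $D$, and $F(V_j)\subset V_{j+1}$ for $j<n$. For $x\in V_T$, the coordinates of $F(x)$ sum to $-\tau$. So $\nm{F(x)}\ge\tau/\sqrt n=LD/(T+1)$. Now embed the instance as in (a), starting with no column and fixing one at each evaluation.

(c) and (d). It suffices to work in one coordinate, with the mappings equal to zero in the others. Let $E=0$ and $F^\pm(z)=Lz\mp\delta$, where $0\le\delta\le LD$. Then $|F^+(z)|+|F^-(z)|\ge2\delta$ for every $z$.

For (d), take $\delta=\min\{LD,\gamma\}$ and answer $\tF(z)=Lz$ in both instances. The output has the same law in both, so its expected residue is at least $\delta$ in one of them.

For (c), take $\delta=\min\{LD,\sigma/(2\sqrt T)\}$ and $F_\xi^\pm=F^\pm+\sigma\xi$, with $\xi$ standard Gaussian. The method observes at most $T$ independent Gaussians with mean $\mp\delta$ and variance $\sigma^2$. The two laws have Kullback--Leibler divergence at most $2T\delta^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected residues therefore sum to at least $\delta$, and one of them is at least $\delta/2$. \qed

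\end{document}
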